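# Leave-One-Out Cross-Validation Has No Sanity-Check Bound for Batch Backpropagation on a Single Sigmoid Unit

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kearns and Ron proved *sanity-check bounds* for the leave-one-out estimate, and asked whether they extend to backpropagation. We show that they do not, even for full-batch gradient descent on the squared error of one sigmoid unit with no bias term.

With three weights, for every δ > 0 and every large sample size m, we construct a distribution on which the following holds with probability 1 − δ. Deleting an example changes the true error by o(1), and the training error is within o(1) of the true error. Yet leave-one-out is off by 1/4 + o(1) in classification error and by 1/36 + o(1) in squared error. This holds for every step size in [1/m, m], every starting point of norm at most m, and every training time beyond a polynomial in m whose degree depends on δ.

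With two weights, and much longer training, there is a distribution on which every hypothesis has classification error 1/2 + o(1), while with high probability the leave-one-out estimate is either o(1) or 1 − o(1). One weight does not suffice: for inputs in [−1, 1], step size at most 1, and a fixed starting point and training time, the Kearns–Ron bound in terms of error stability holds.

## 1 Introduction and Motivation

The leave-one-out estimate costs m runs of a learning algorithm, while the training error costs nothing. One would therefore like a guarantee that it is never much less accurate than the training error. Kearns and Ron [7] called such a guarantee a *sanity-check bound*, and proved one for classes of finite VC dimension under two conditions. The algorithm must be *error stable*, meaning that deleting an example rarely changes its true error by much. In addition, the leave-one-out estimate must rarely fall far below the training error.

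They verified the second condition for training error minimization and for error-stable Bayesian algorithms, and gave an informal reason to expect it of gradient descent. Each example contributes a term to the gradient that improves the fit on that example, so deleting the example ought to worsen the fit. They left as open problems whether the condition holds for widely used heuristics, and whether backpropagation has a sanity-check bound [7, Sections 4.4 and 6].

We answer both questions negatively for backpropagation, using the smallest network, a single sigmoid unit. We also determine the number of weights at which the failure begins. With one weight the informal argument can be made into a proof. With two weights, deleting an example can, for almost every example in the sample, cause the unit to classify that example correctly, although the labels are essentially fair coin flips. With three weights a constant failure occurs after polynomially many steps, and it affects squared error as well as classification error. As is usual for distribution-free lower bounds, the distributions depend on m.

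Earlier examples of this kind use algorithms designed to fail. The closest is Theorem 5.4 of [7], where the hypothesis is selected by the sum of the inputs modulo an integer. We take from it the idea of making the hypothesis a periodic function of a count. Nachum, Urbanke and Weinberger [8] also construct special rules for which cross-validation is no better than a single hold-out fold. For the natural majority rule, studied in [7, 8, 9], leave-one-out is off by a constant only with probability of order 1/√m.

Abbe and Sandon [2] and Abbe et al. [1] showed that gradient descent can simulate general learning algorithms, which suggests importing an artificial example by simulation. Their networks, however, grow with the sample size, and their architectures and initial weights encode the algorithm being simulated. Here the network is fixed, and the initial weights and step size are nearly arbitrary. Only the data are designed.

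Gradient descent on a nonconvex loss can fail to be uniformly stable [4], but this is a statement about a worst-case pair of samples and does not imply that leave-one-out is inaccurate. On the positive side, Hardt, Recht and Singer [6] prove stability of stochastic gradient methods for convex losses, and for nonconvex losses with rapidly decreasing step sizes. Patil, Wu and Tibshirani [10] show that leave-one-out is consistent along the gradient descent path of high-dimensional least squares.

Our constructions use the fact that one sigmoid unit has spurious local minima [11]. Auer, Herbster and Warmuth [3] showed that inputs on widely separated scales can produce very many of them. Our task is to control *which* minimum is reached from a random sample, down to the effect of a single example. We do so by scaling the inputs so that the weights move at very different speeds, as in the classical theory of fast and slow dynamical systems [5, 12]. One weight counts the labels. A collection of rare examples then reads the count modulo 4, and the result determines the final prediction.

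Section 2 fixes notation. Section 3 gives the positive result for one weight. Section 4 proves the main theorem, for three weights, and Section 5 treats two weights. Section 6 lists what remains open.

## 2 Preliminaries

A sample S consists of m independent examples (x, y) ∈ ℝ^d × {0,1} from a distribution P, and S^i is S with the i-th example deleted. Let σ(u) = 1/(1 + e^{−u}). The unit with weights w outputs σ(w·x), and predicts the label 1 if and only if w·x > 0. A *run* of backpropagation on S′ ∈ {S, S^1, …, S^m} starts at some w₀ and repeats

$$w \leftarrow w-\frac{\eta}{m}\,\nabla_w\sum_{(x,y)\in S'}(\sigma(w\cdot x)-y)^2 .$$

We evaluate the result by either classification error or squared error. In both cases ε(w) is the true error and ε̂(w) is the training error on S. If w^i is the result of the run on S^i, the leave-one-out estimate ε̂_cv is the average over i of the loss of w^i on the i-th example.

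**DEFINITION 2.1** *A run is T₀-admissible if ‖w₀‖ ≤ m, η ∈ [1/m, m], and it takes at least T₀ steps.*

Our lower bounds let each of the m + 1 runs be any admissible run. They thus cover both shared and independent random starting points, and normalization by either m or m − 1.

An algorithm has *error stability* (β₁, β₂) if its true errors on S and S^m differ by at least β₂ with probability at most β₁. Leave-one-out (γ₁, γ₂)-*overestimates the training error* if Pr[ε̂_cv ≤ ε̂ − γ₂] ≤ γ₁. The following is Theorem 4.1 of [7].

**THEOREM 2.1 (Kearns and Ron)** *Let a deterministic symmetric algorithm use a class of VC dimension d, and let it have the two properties above for classification error. Then with probability at least 1 − δ,*

$$|\hat\epsilon_{cv}-\epsilon|\le\Big(3\sqrt{(d+1)(\ln(9m/d)+1)/m}+3\beta_1+\beta_2+\gamma_1+\gamma_2\Big)\Big/\delta .$$

### 2.1 Margins and Forces

The *margin* of (x, y) is u = (2y − 1) w·x. Its squared error is σ(−u)², whose negative derivative is g(u) = 2σ(u)σ(−u)². Let ψ(u) = max(2u, −u).

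**LEMMA 2.1**

1. *e^{−ψ(u)}/4 ≤ g(u) ≤ 2e^{−ψ(u)}. Also g ≤ 1/2, |(ln g)′| ≤ 2 and |g′| ≤ 1.*
2. *g(−u) ≤ 2g(u/2) for u ≥ 0.*
3. *g(u − v) ≥ e^{v/2} g(u + v) for v ≥ 0 and u ≥ −1/3.*
4. *For c₊, c₋ > 0, we have c₊g(u) − c₋g(−u) = c₋g(u)(c₊/c₋ − e^u).*

PROOF: Parts 1 and 4 follow from the identities g(u) = 2e^{−2u}σ(u)³, g(−u) = e^u g(u) and (ln g)′ = 1 − 3σ. For part 2, put y = e^{−u/2}. Then g(−u)/g(u/2) = ((1+y)/(1+y²))³ ≤ ((1+√2)/2)³ < 2. For part 3,

$$\ln\frac{g(u-v)}{g(u+v)}=\int_0^v\big(3\sigma(u+x)+3\sigma(u-x)-2\big)\,dx .$$

Since σ is increasing and (1/4)-Lipschitz, σ(u+x) + σ(u−x) ≥ 5/6, so the integrand is at least 1/2. □(Lemma 2.1)

We describe our distributions in the coordinates z_i = Λ^{−i}w_i, where Λ is a large number chosen last. A *type* is a linear form a·z. It stands for the example (x, 1) with x_i = Λ^{−i}a_i, or equivalently for (−x, 0); both have margin a·z. If type a occurs c_a times, a step of backpropagation is

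$$z_i\leftarrow z_i+\eta_iF_i(z),\qquad F_i(z)=\sum_a c_a\,a_i\,g(a\cdot z),\qquad \eta_i=\frac{\eta}{m}\Lambda^{-2i}. \tag{1}$$

We call F_i the *force* on z_i. The forces are bounded and do not depend on Λ. For large Λ, all inputs lie in the unit ball, admissible runs start within m/Λ of z = 0, single steps are tiny, and each coordinate is much slower than the one before it.

We often use the following *barrier* argument. Suppose a quantity changes by less than Δ per step, and does not increase when it lies in the layer [c − Δ, c]. Then once it is at most c, it remains so. When several barriers are used together, they are maintained by simultaneous induction on the steps.

### 2.2 Counts

We specify a distribution by giving the expected count c̄ of each type in a sample of size m. There will be at most m types, each with c̄ ≥ m^{0.05}. By Chernoff's bound, with probability 1 − o(1) every count is within √c̄ ln m of its expectation. In that case S and all the S^i are *regular*, meaning that every count is within 2√c̄ ln m of c̄.

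Both constructions have two *coin* types, with margins s and −s. They are realized as one input with the labels 1 and 0. Let n₊ and n₋ be their counts. Given the other counts of a regular sample, n₊ is binomial with at least m/3 trials and parameter 1/2 + o(1). Since the binomial law is unimodal, we obtain:

> (∗) Given the other counts, each value of n₊ has probability O(1/√m), and the laws of n₊ and n₊ + 1 are within O(1/√m) in total variation. The constants are absolute.

Finally, let b_k = +1 if k ≡ 0, 1 (mod 4), and b_k = −1 otherwise. Note that b_{k+1} = −b_{k−1}.

## 3 A Sanity-Check Bound for One Weight

With one weight, a gradient step preserves order, so the one-step intuition of [7] carries over to an entire run.

**THEOREM 3.1** *Let d = 1, |x| ≤ 1 and η ≤ 1. Let all runs use the same fixed w₀, η and number of steps. Then ε̂_cv ≥ ε̂ on every sample, for both losses. Consequently, if the algorithm has error stability (β₁, β₂) for classification error, then with probability at least 1 − δ,*

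$$|\hat\epsilon_{cv}-\epsilon|\le\big(O(\sqrt{\ln m/m})+3\beta_1+\beta_2\big)/\delta .$$

PROOF: Let a_l = (2y_l − 1)x_l. A step on S′ applies the map Φ_{S′}(w) = w + (η/m) Σ_{l∈S′} a_l g(a_l w), which is nondecreasing because |g′| ≤ 1. If a_i ≥ 0, then Φ_S ≥ Φ_{S^i} pointwise. By induction, every iterate on S is at least the corresponding iterate on S^i. If a_i ≤ 0, the inequalities are reversed.

In either case a_i w ≥ a_i w^i. Both losses on the i-th example are nonincreasing in its margin, so ε̂_cv ≥ ε̂. Now apply Theorem 2.1 with γ₁ = 0 and γ₂ → 0. □(Theorem 3.1)

## 4 A Lower Bound for Three Weights

Our main result follows.

**THEOREM 4.1** *Fix δ ∈ (0, 1/2) and μ ∈ (0, 1/32], and let B = 1 − 16μ. Let Γ = B/2 for classification error, and Γ = Bμ/(B + 2μ) for squared error. There are a constant C, and for each loss a constant ε₀, such that for every large m there is a distribution P on the unit ball of ℝ³ with the following property.*

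*With probability at least 1 − δ over S, for both losses and all choices of m^C-admissible runs, with results w, w^1, …, w^m:*

1. *ε(w), ε̂(w) and all the ε(w^i) equal ε₀ + o(1).*
2. *ε̂_cv = ε₀ + ξΓ + o(1), where ξ ∈ {−1, +1} depends only on S.*

*Moreover, each sign of ξ occurs together with these conclusions with probability at least 1/2 − δ.*

For μ = 1/32 the two values of Γ are 1/4 and 1/36. For small μ, the classification gap approaches 1/2.

The hypothesis class has VC dimension 3, and the error stability is (δ, o(1)) with δ as small as we like. Thus no bound that vanishes as m → ∞ and β₁, β₂ → 0 can hold for backpropagation at all training times. The case ξ = −1 shows directly that overestimation fails whenever γ₁ < 1/2 − δ and γ₂ < Γ.

### 4.1 The Distribution

The coordinates, from fastest to slowest, are t, q and r. Let κ ∈ (0, 1/100] be a constant depending on δ, to be fixed in Section 4.3. Put

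$$J=\lceil 4\sqrt{m/\delta}\rceil,\quad K=\frac{40\ln m}{\kappa},\quad N=m^4,\quad s=\frac{2q}{Bm},\quad v_b=N(br-t)\ \ (b=\pm1).$$

| Types | Margins | Expected counts |
|---|---|---|
| coins | s and −s | n̄/2 + J and n̄/2 − J |
| references | t and −t | e·m^{0.8} and m^{0.8} |
| first launcher | Nt/2 | 12μm |
| second launcher | KJt/2 | m^{0.8} |
| valve i, for J ≤ i ≤ 3J | K(q − (i + ½)t) + b_i r | m^{0.1} each |
| trap b, for b = ±1 | bs + v_b and bs − v_b | μm each |
| helper | v_{−1} − q/J | m^{0.8} |

Here n̄ = Bm − O(m^{0.8}) is chosen so that the expected counts sum to m.

The intended behavior is as follows. The launchers and references move t to about 1. The coins move q to about n₊ − n₋. A single nearby valve then drives r in its own direction b, until the state falls into trap b. The trap finally gives s the sign b. The helper is needed only to move q back through the valves when b = −1.

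For a regular sample with reference counts c₊ and c₋, define

$$t^*=\ln\frac{c_+}{c_-}=1+o(1),\qquad q^*=\frac{Bm}{2}\ln\frac{n_+}{n_-},\qquad \rho=\frac{q^*}{t^*},\qquad k=\Big\lfloor\rho+\frac16\Big\rfloor .$$

Let Z = ℤ + {1/2, 5/6}. A sample is *good* if it is regular, ρ ∈ [1.2J, 2.8J], and dist(ρ, Z) ≥ κ. Let u\* = ln(1 + 4μ/B), which lies in (0, 1/4).

### 4.2 The Trajectory

The following lemma is the heart of the proof.

**LEMMA 4.1** *There are constants A and C such that, with Λ = m^A and m large, every m^C-admissible run on a good sample ends with*

$$s=bu^*+o(1),\qquad v_b=o(1),\qquad 0.7\le t\le1.3,\qquad\text{where } b=b_k .$$

*The o(1) terms are uniform over samples and runs.*

PROOF: Implied constants may depend on μ and δ, but not on A. Call a quantity *negligible* if it is at most m^{O(1)}/Λ. We compare negligible quantities with only finitely many fixed powers of m, so one large A serves throughout.

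All forces are at most m^{O(1)}, so the starting point and each single step are negligible. Suppose that z_i is driven in one direction by a force of at least m^{−O(1)}. By (1), it covers a distance m^{O(1)} within m^{O(1)}/η_i steps, and meanwhile the slower coordinates move negligibly.

Call a set of types *silent* if its total force on every coordinate is at most exp(−m^{0.1}). *Side b* consists of trap b, together with the helper if b = −1. We begin with estimates of the forces, all of which follow from Lemma 2.1.

*Coins and references.* For |s| ≤ 1 and |t| ≤ 2,

$$\text{coin force on }q=\Theta(1/m)\,(q^*-q),\qquad \text{reference force on }t=\Theta(m^{0.8})\,(t^*-t). \tag{2}$$

*Launchers.* Both are silent when t ≥ 1/2.

*Valves.* They always push q up and t down. Suppose that 1/2 ≤ t ≤ 2 and |r| ≤ 2. Apart from the terms b_i r, their margins are spaced at least K/2 apart, so their values of g sum to O(1). Hence their forces on t, q and r are respectively

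$$O(m^{0.6}\ln m),\qquad O(m^{0.1}\ln m),\qquad O(m^{0.1}). \tag{3}$$

Suppose in addition that |q/t − ρ| ≤ κ/2. Then every valve has margin at least 10 ln m − 2 in absolute value. Moreover, ψ(q/t − i − ½) is at most 2/3 − κ/2 for i = k, and at least 2/3 + κ/2 for i ≠ k. So the value of g at valve k exceeds that at every other valve by a factor Ω(m^{20}), and is itself at least m^{−O(1)}. In this situation, therefore:

> (V) The total force of the valves on each coordinate is at most m^{−8}. Their force on r has sign b = b_k and magnitude at least m^{−O(1)}.

*Sides.* For |s| ≤ 1, a side b′ is silent whenever |v_{b′}| ≥ m. For side b, write u = bs and v = v_b. This side exerts the force −Nφ on t and bNφ on r, where

$$\varphi=c_1g(u+v)-c_2g(u-v)+h .$$

Here c₁, c₂ = μm(1 + O(m^{−0.4})) are the trap counts. The term h is the helper's contribution, and 0 ≤ h = O(m^{0.8}). Put ν = m^{−0.1}. For u ∈ [−1/3, 1], part 3 of Lemma 2.1 gives

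$$\varphi=\Omega(m^{0.9}e^{v})>0\ \text{ if } v\le-\nu/2,\qquad -\varphi=\Omega(m^{0.9})>0\ \text{ if } \nu/2\le v\le\nu . \tag{4}$$

We now follow the run through five stages. Let α = κ/20.

**Stage 1: t rises to 0.9.** Suppose that q and r are negligible and that t lies between its initial value and 0.9. Negligible changes in a margin alter g by a factor 1 + o(1).

The traps and helper pull t down with force at most

$$(2\mu+o(1))\,mN\,g(-Nt)\le(4\mu+o(1))\,mN\,g(Nt/2),$$

while the first launcher pushes it up with force (6μ − o(1))mN g(Nt/2). The valves pull t down with force O(m^{0.6}KJe^{−KJt}), while the second launcher pushes it up with force Ω(m^{0.8}KJe^{−KJt}).

So F_t is at least the reference force, which is Ω(m^{0.8}). Hence t reaches 0.9 while q and r are still negligible.

**Stage 2: q rises to q\* − α.** While r is negligible and q < q\* − α, we maintain

$$t\ge0.8,\qquad \rho(t-t^*)\le\alpha,\qquad q-\rho t\le\alpha . \tag{5}$$

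Under these conditions the launchers and both sides are silent. The three barriers are as follows.

- If t ∈ [0.8, 0.9], then F_t > 0 by (2) and (3).
- If ρ(t − t\*) ∈ [α/2, α], the references push t down with force Ω(m^{0.3}), and the valves also push it down.
- If q − ρt ∈ [α/2, α], then (V) applies. Since q < q\* = ρt\*, we also have ρ(t\* − t) ≥ α/2. So F_t = Ω(m^{0.3}) is positive. As t is faster than q, the quantity q − ρt decreases.

The valves push q up, so F_q = Ω(1/m) is positive by (2). Hence q reaches q\* − α while r is still negligible. At that time, (5) gives |q − q\*| ≤ α and ρ|t − t\*| ≤ 2α.

**Stage 3: r moves in the direction b.** This stage lasts until v ≥ −3 ln m for the first time. We claim that throughout it, br increases and

$$|q-q^*|\le4\alpha,\qquad \rho|t-t^*|\le4\alpha . \tag{6}$$

Assume that this has held so far. Since br started at a negligible value and br < t, we have |r| ≤ 2, and side −b is silent. By (6), |q/t − ρ| ≤ κ/2, so (V) applies. By (4), side b pushes r in the direction b and pushes t down. Therefore bF_r ≥ m^{−O(1)}, and br increases again.

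It remains to maintain (6). The margins of side b are at least 3 ln m − O(1) in absolute value, so its force on q is O(m^{−3}). The coin force in (2) thus supplies both barriers for q. The upper barrier for t is as in Stage 2, since side b also pushes t down.

For the lower bound on t there are two periods. As long as ρ(t\* − br) ≥ 4α, we maintain the stronger bound ρ(t\* − t) ≤ 3α. These two inequalities give v ≤ −Nα/ρ ≤ −m, so side b is silent, and the references push t up in the layer ρ(t\* − t) ∈ [2α, 3α]. Once ρ(t\* − br) < 4α, this remains true because br increases. The required bound then follows from t > br.

The stage thus ends within m^{O(1)}/η_r steps. At its end (6) holds, and v exceeds −3 ln m by a negligible amount.

**Stage 4: the state falls into trap b.** Both −F_t and bF_r equal Nφ + O(m). For v ∈ [−3 ln m, −ν/2], (4) gives Nφ = Ω(m^{1.9}). So t decreases and br increases until v ≥ −ν/2. This takes m^{O(1)}/η_t steps, so q and r move negligibly. At the end, u = o(1) and t = 1 + o(1).

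**Stage 5: u converges to within o(1) of u\*.** Let Ψ = br + (η_r/η_t)t. From now on we maintain

$$|v|\le\nu,\qquad 0.8\le\Psi\le1.2,\qquad -1/3\le u\le1 .$$

These conditions give t = Ψ + o(1) ∈ [0.7, 1.3] and |r| ≤ 2. They also imply that the launchers and side −b are silent.

The barriers for v follow from (4), since −F_t and bF_r still equal Nφ + O(m). One step changes Ψ by η_r(bF_r + F_t). The contributions of side b cancel in this sum, so by (2) and (3) it equals

$$\eta_r\big(\Theta(m^{0.8})(t^*-t)+o(m^{0.8})\big).$$

This gives both barriers for Ψ.

Finally, u changes by a positive multiple of (Bm/2)·bF_q. The coins and trap b contribute to this expression the amount

$$\frac{Bm}{2}\big(g(u)-g(-u)\big)+2\mu m\,g(u)+O(m^{0.9})=\frac{Bm}{2}\,g(u)\big(e^{u^*}-e^u\big)+O(m^{0.9}). \tag{7}$$

The valves and helper are silent when |u| ≥ m^{−1/4}. Elsewhere, up to silent terms, their combined force does not decrease u:

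- If b = +1, the helper is silent and the valves push q up.
- If b = −1, the helper pushes q down. The valves are silent unless q ∈ [0, 5J]. On that interval the helper's force is Ω(m^{0.8}/J) = Ω(m^{0.3}), which exceeds theirs by (3).

By (7), u rises to within m^{−0.05} of u\* in m^{O(1)}/η_q steps, and it stays there forever.

The five stages take m^{O(1)}/η_r steps in total, which is at most m^C for a suitable constant C. □(Lemma 4.1)

### 4.3 The Leave-One-Out Estimate

We can now prove the main theorem.

PROOF (Theorem 4.1): Let j = n₊ − n₋ and n = n₊ + n₋. Call S *very good* if every count is within √c̄ ln m of its expectation, |j − 2J| ≤ J/2, and dist(ρ, Z) ≥ 2κ.

*Most samples are very good.* The first condition fails with probability o(1). Since j has mean 2J and variance at most m, the second fails with probability at most δ/4.

For the third, condition on the counts of all types other than the coins. For j ∈ [J, 3J],

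$$\rho=\frac{Bm}{2t^*}\ln\frac{n+j}{n-j}=(1+\chi)\,j+o(1),\qquad\text{where } \chi=\frac{Bm}{nt^*}-1=o(1)$$

is fixed by the conditioning. So the third condition can fail only if χj is within 3κ of Z.

If |χ| ≤ 1/(30J), then |χj| ≤ 1/10 and this cannot happen. Otherwise, the range of χj meets at most 4J|χ| + 4 ≤ 124J|χ| of the intervals of radius 3κ around Z. Each of them accounts for at most 6κ/|χ| + 1 values of j. By (∗), the total probability of these values is O(κ/√δ) + o(1), with an absolute constant.

We fix κ so that this is at most δ/4 + o(1). Then S is very good except with probability δ′ ≤ δ/2 + o(1).

*Effect of a deletion.* Let S be very good. Deleting a coin of margin s lowers ρ by 1 + o(1), and deleting a coin of margin −s raises it by 1 + o(1). Deleting a reference changes ρ by O(m^{−0.3}), and other deletions leave it unchanged. Hence every S^i is good. Its index is k − 1 or k + 1 in the two coin cases respectively, and k otherwise.

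*True and training errors.* Let L(u) be the loss at margin u, for either loss. Consider a run that ends as in Lemma 4.1 with sign b. Up to o(1), the coins have margins ±bu\*, and both types of trap b have margin u\*. The margin of the first launcher tends to +∞. The two margins of trap −b tend to +∞ and −∞. The remaining types have total probability o(1). So the true error is ε₀ + o(1), where

$$\epsilon_0=\frac B2\big(L(u^*)+L(-u^*)\big)+2\mu L(u^*)+\mu .$$

This does not depend on b. The same calculation with sample frequencies gives the training error. This proves part 1.

*The estimate.* The traps and the first launcher contribute to ε̂_cv just as they do to ε₀, because deleting one of them does not change k.

A deleted coin of margin s is tested at margin b_{k−1}u\* + o(1). A deleted coin of margin −s is tested at margin −b_{k+1}u\* + o(1), which is the same value. Thus the deleted coins are either all classified correctly or all classified incorrectly. With ξ = −b_{k−1},

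$$\hat\epsilon_{cv}=\epsilon_0+\xi\,\frac B2\big(L(-u^*)-L(u^*)\big)+o(1).$$

The difference L(−u\*) − L(u\*) equals 1 for classification error. For squared error it equals σ(u\*) − σ(−u\*) = 2μ/(B + 2μ). This proves part 2.

*Both signs occur.* In a very good sample, increasing n₊ by one with n fixed raises ρ by 2 + o(1). It therefore raises k by 2 and reverses ξ. Let p_± be the probability that S is very good and ξ = ±1. By (∗), |p₊ − p₋| ≤ δ′ + o(1). Since p₊ + p₋ = 1 − δ′, each is at least 1/2 − δ for large m. □(Theorem 4.1)

## 5 A Lower Bound for Two Weights

Theorems 3.1 and 4.1 leave only the case d = 2. For classification error we settle it, at the cost of the polynomial bound on the training time.

**THEOREM 5.1** *For every large m there are a number T₀ and a distribution P on the unit ball of ℝ² with the following properties.*

1. *Every weight vector has classification error 1/2 + o(1).*
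2. *With probability 1/2 − o(1), we have ε̂_cv = o(1) for all T₀-admissible runs.*
3. *With probability 1/2 − o(1), we have ε̂_cv = 1 − o(1) for all T₀-admissible runs.*

Thus backpropagation with two weights reproduces, up to o(1), the behavior of the artificial algorithm in Theorem 5.4 of [7].

There is now no coordinate t against which to measure q. We use the sizes of the coefficients of r instead. The coordinates are q (fast) and r (slow). Let J be the least multiple of 4 that is at least m^{0.6}, and put

$$A=e^{m^3},\quad A_k=A-2mk,\quad N_k=e^{-mk^2},\quad \omega=e^{-Am},\quad R=\omega^{-1/2},\quad s=2q/\bar n .$$

| Types | Margins | Expected counts |
|---|---|---|
| coins | s and −s | n̄/2 − 2J and n̄/2 − J |
| lifter | s + ωr | 3J |
| launcher | Aq/3 + ωr | m^{0.7} |
| gate k, for J ≤ k ≤ 3J | −A_k q + b_k N_k r | m^{0.05} each |

Again n̄ = m − O(m^{0.7}) makes the total equal to m. Call gate k *positive* or *negative* according to b_k. The last gate, 3J, is positive.

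The coins alone would make s negative. The lifter keeps s positive unless r becomes enormous, and the gates decide whether it does.

Let c be the count of the lifter, and put n = n₊ + c + n₋ and j = n₊ + c − n₋. In this section a sample is *good* if it is regular and |n − n̄| ≤ m^{0.38}. For a good sample, j = (2 + o(1))J and n₊ − n₋ = −(1 + o(1))J. Also

$$q^*:=\frac{\bar n}{2}\ln\frac{n+j}{n-j}=j+o(1).$$

Since m is fixed before Λ, and there are finitely many vectors of counts, we may now argue by compactness. A *rest point* is a state at which F_q = 0.

**LEMMA 5.1** *Let D be a compact set of states and b a sign, and suppose that bF_r > 0 at every rest point in D. Then there is ζ > 0 such that, for large Λ, any l consecutive steps taken from states in D increase br by at least ζη_r l − O(Λ^{−2}).*

PROOF: By compactness there is ζ > 0 such that bF_r ≥ ζ wherever |F_q| ≤ ζ in D. The total squared error lies in [0, m] and has bounded Hessian in (q, r). So for large Λ each step lowers it by at least η_qF_q²/2. Hence at most 2m/(η_qζ²) steps have |F_q| > ζ. Each of these changes r by O(η_r), and η_r/η_q = Λ^{−2}. □(Lemma 5.1)

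**LEMMA 5.2** *For every large m, and then for large Λ and T₀, every T₀-admissible run on a good sample ends with s nonzero and of sign −b_j.*

PROOF: We first confine the run, then determine the sign of F_r at rest points, and finally apply Lemma 5.1.

*Confinement.* If |Aq| ≤ 1 and |ωr| ≤ 1, the launcher pushes q up with force Ω(m^{0.7}A), while all other forces on q total O(m^{0.65}A). So q rises to 1/(2A) while r remains arbitrarily close to 0. Afterwards q ≥ 1/(2A) for as long as |ωr| ≤ 1.

If s ∈ [1/2, 1] and ωr ≥ −1, the coins push q down with force Ω(1), and the upward forces total o(1). So s remains at most 1.

If |r| ≥ R and |s| ≤ 1, the gates exert a total force of at most 2mA·exp(−N_{3J}|r|/2) on either coordinate. This is far smaller than the lifter's force on r, which is Ω(ωe^{−2ω|r|}). Hence

$$F_r>0\quad\text{whenever } |r|\ge R \text{ and } |s|\le1 . \tag{8}$$

In particular, r remains at least −2R.

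Now consider a rest point with 1/(2A) ≤ q ≤ n̄/2 and −1 ≤ r ≤ R. The coins and lifter together exert the force Θ(1/m)(q\* − q) + O(√ω) on q. The launcher pushes q up with force Θ(m^{0.7}Ae^{−2Aq/3}), which is below m^{−2} when q ≥ 1. The gates push q down. It follows that q ≤ q\* + 0.1. We distinguish two cases.

*Rest points with q < q\* − 0.1.* Here the gates must outweigh the launcher. A gate with b_kN_k r ≤ 1 has g = O(e^{−2Aq/3}), and the gates have total count O(m^{0.65}). So such gates cancel only an o(1) fraction of the launcher's force.

There are O(m^{0.6}) gates. Hence for some gate k with b_kN_k r > 1, its count times its value of g is at least e^{−2Aq/3}. This requires r > 1 and b_k = +1, and this gate pushes r up with force at least N_k e^{−2Aq/3}.

For a negative gate i, put x = N_i/N_k. Then N_i r > x, and either x ≤ e^{−m} or x ≥ e^m. Each copy of gate i pulls r down with force at most

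$$2N_ie^{-A_iq-N_ir}\le2N_ke^{-2Aq/3}\,xe^{-x}\le2e^{-m}N_ke^{-2Aq/3}.$$

There are at most m such copies in all. So every rest point in this case has r > 1 and F_r > 0.

*Rest points with |q − q\*| ≤ 0.1.* Here |q − j| ≤ 0.2. Let M = N_je^{−A_jq}. The coefficients were chosen so that

$$N_ke^{-A_kq}=M\exp\big(-m[(q-k)^2-(q-j)^2]\big), \tag{9}$$

which is at most Me^{−0.6m} for k ≠ j. Also mω = o(M).

If |r| ≤ 1, gate j exerts a force Ω(M) on r, and all other types together exert o(M). So F_r has the sign b_j.

Suppose next that b_j = +1 and 1 ≤ r ≤ R. By (9), the negative gates pull r down with total force o(M). We show that F_r > 0.

- If gate j has nonpositive margin, it pushes r up with force at least M/4.
- If gate j has positive margin, then r > A. If in addition the last gate has nonpositive margin, then by (9) it pushes r up with force at least (M/4)·exp(−4mJ² + N_{3J}A) ≥ M.
- If the last gate has positive margin, then N_{3J}r > A. Every negative gate i then has N_i r ≥ e^m A, so their total pull is at most 2m·exp(−e^m A). This is smaller than the lifter's push, which is Ω(ω).

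*Conclusion when b_j = −1.* We have shown that F_r < 0 at every rest point with |r| ≤ 1 in the confined range of q. Each visit of the run to this strip begins near r = 0 or near r = −1. By Lemma 5.1, r increases by at most O(Λ^{−2}) during a visit. So r remains in [−2R, 1] forever, and hence q ≥ 1/(2A) > 0 forever.

*Conclusion when b_j = +1.* Now F_r > 0 at every rest point with −1 ≤ r ≤ R in the confined range of q. By Lemma 5.1, r exceeds R after a bounded number of steps.

From then on, the gates' force on q is below m^{−2}. So the coins supply a barrier at s = −1, and |s| ≤ 1 persists. By (8) and compactness, r keeps increasing and passes 2Am/ω after a bounded number of further steps.

Beyond that point the lifter and launcher have margins at least Am, so all types other than the coins exert a force O(m^{−2}) on q. Since n₊ − n₋ ≤ −J/2, the coins push q down with force Ω(1/m) whenever q ≥ −2. So q falls below −1 and stays there.

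All the step counts above are bounded uniformly over good samples and η ∈ [1/m, m]. This defines T₀. □(Lemma 5.2)

PROOF (Theorem 5.1): Each coin type has probability 1/2 − o(1), and every weight vector misclassifies exactly one of them. This proves part 1.

The variance of n is O(m^{0.7}). So with probability 1 − o(1), the sample S and all the S^i are good. Deleting a coin of margin s changes j to j − 1, and by Lemma 5.2 that coin is tested at a margin of sign −b_{j−1}. Deleting a coin of margin −s changes j to j + 1, and that coin is tested at a margin of sign b_{j+1} = −b_{j−1}.

Therefore ε̂_cv = o(1) if b_{j−1} = −1, and ε̂_cv = 1 − o(1) if b_{j−1} = +1. Increasing n₊ by one with n₊ + n₋ fixed raises j by 2 and reverses b_{j−1}. By (∗), each case has probability 1/2 − o(1). □(Theorem 5.1)

## 6 Extensions and Open Problems

Padding the inputs with zeros extends both lower bounds to any larger number of weights. Noisy labels are not needed in Theorem 4.1: since (x, 0) and (−x, 1) have the same margin, every type can be given the label 1.

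Our distributions depend on m. We do not know whether leave-one-out can be inconsistent for a sigmoid unit on one fixed distribution with bounded inputs, while the algorithm remains error stable. Nor do we know whether two weights suffice for a failure in polynomial time, or for a failure in squared error.

We have treated only full-batch training of a unit without a bias term, on inputs whose coordinates have very different scales. This rules out a general sanity-check bound for backpropagation, but not a bound for a particular variant. It would be interesting to know whether the failure persists when the inputs are whitened, or when the network has a bias term or hidden layers.
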